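# Tight and nearly instance-optimal mass estimation in the conditional sampling model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar, Fischer and Levi (SODA 2026) estimate the mass $\mu(x)$ of an element of an $N$-element domain within a factor $1\pm\varepsilon$, using $O(\log\log N)+\tilde O(1/(\varepsilon^2c)+1/\varepsilon^5)$ conditional samples. Their guarantee excludes a set of rare elements of mass less than $c$. For $x$ drawn from $\mu$, their expected cost is $O(\log\log N)+\varepsilon^{-4}\,\mathrm{polylog}(1/c,1/\varepsilon)$.

We determine both complexities up to constant factors. The worst-case complexity is $\Theta(\log\log N+1/(\varepsilon^2c))$. For $x$ drawn from $\mu$, no excluded set is needed: one estimator is correct on the whole support and has the optimal average cost $\Theta(\log\log N+1/\varepsilon^2)$.

Both upper bounds follow from a bound for individual instances. We define an explicit quantity $Q$ from $\varepsilon$, $\mu(x)$ and the histogram of $\mu$. Our estimator uses $O\big((\log\log N+Q)\log^2(2/\mathrm{CDF}_\mu(x))\big)$ samples, where $\mathrm{CDF}_\mu(x)$ is the mass of the elements no heavier than $x$. Whenever $\mu(x)\le1/2$, every correct estimator needs $\Omega(Q)$ samples on a random relabeling of $\mu$. The squared logarithm is necessary for some instances.

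## 1 Introduction

In the conditional sampling model [CFGM16, CRS15], an algorithm studies an unknown distribution $\mu$ over $\Omega=\{1,\dots,N\}$ by naming sets and receiving samples of $\mu$ conditioned on them. Many algorithms in this model rest on one subroutine, which approximates the probability $\mu(x)$ of a given element up to a factor $1\pm\varepsilon$.

The first implementations of this subroutine used $\mathrm{polylog}\,N$ samples. Adar, Fischer and Levi [AFL26] reduced the dependence on $N$ to an additive $O(\log\log N)$ and proved this term necessary. Their bounds have a fourth or fifth power of $1/\varepsilon$. They also depend on the mass $c$ of the rare elements that the estimator may refuse, and even the average-case bound diverges as $c\to0$.

We find the exact dependence on $\varepsilon$, on $c$ and on the failure probability. We also identify what makes an element hard to estimate. A rare element is cheap if the algorithm can find a sequence of sets whose masses descend gradually towards it. The cost is governed by the widest gap that cannot be filled in this way, and on average over $x\sim\mu$ these gaps contribute only a constant factor.

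### 1.1 Summary of our results

**Table of results.** The entries are expected numbers of samples for success probability $2/3$. For success probability $1-\delta$, all our bounds hold with $\log(1/\delta)/\varepsilon^2$ in place of $1/\varepsilon^2$.

| Element | Upper bound of [AFL26] | This paper |
|---|---|---|
| Worst $x$ | $O(\log\log N)+\tilde O\big(\frac1{\varepsilon^2c}+\frac1{\varepsilon^5}\big)$ | $\Theta\big(\log\log N+\frac1{\varepsilon^2c}\big)$ |
| $x\sim\mu$ | $O(\log\log N)+\frac{\mathrm{polylog}(1/c,1/\varepsilon)}{\varepsilon^4}$, for $c>0$ | $\Theta\big(\log\log N+\frac1{\varepsilon^2}\big)$, for $c=0$ |

**The cost of an individual instance.** Let $p_1\ge\dots\ge p_N$ be the masses of $\mu$, and let $W_i=\sum_{j\ge i}p_j$. Define

$$G_k=\max\Big\{1,\ \max_i\frac{p_i}{\mu(x)+W_{i+\lceil i/k\rceil}/\lceil i/k\rceil}\Big\},\qquad Q=\min_{k\ge1}\Big(k+\frac{G_k}{\varepsilon^2}\Big).$$

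Informally, $G_k$ is the widest gap above $\mu(x)$ that remains when about $k$ samples are spent on building each intermediate set.

**Theorem 1.1** (Informal statement of Theorem 4.1). *There is an algorithm that estimates $\mu(x)$ within $1\pm\varepsilon$ for every $x$ in the support of $\mu$. Without knowing $Q$, it uses $O\big((\log\log N+Q)\log^2(2/\mathrm{CDF}_\mu(x))\big)$ samples in expectation.*

**Theorem 1.2** (Informal statement of Theorem 9.2). *For every $\mu$ and $x$ with $0<\mu(x)\le1/2$, every correct estimator uses $\Omega(Q)$ samples in expectation on a random relabeling of $\mu$.*

For example, let $c<1/2$ and $n\ge1/c$. Suppose that $n$ elements share the mass $1-c$ equally, and $n$ others, including $x$, share the mass $c$ equally. Then $Q=\Theta(1/\varepsilon^2+1/(\varepsilon\sqrt c))$, whereas the bound of [AFL26] for this instance exceeds $1/(\varepsilon^2c)$.

The two theorems differ by the $\log\log N$ term and the squared logarithm, so they do not determine every instance up to a constant. Neither can be dropped from an upper bound in terms of $Q$ (Theorem 3.3 and Proposition 9.4).

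**Worst-case and average-case estimation.** Theorem 4.1 has a finer logarithmic factor than Theorem 1.1. This factor disappears in both regimes of the table.

**Theorem 1.3** (Informal statement of Corollaries 4.2, 4.3 and 9.3). *Estimating all elements with $\mathrm{CDF}_\mu(x)\ge c$ has worst-case complexity $\Theta(\log\log N+1/(\varepsilon^2c))$. Estimating all elements of the support has average complexity $\Theta(\log\log N+1/\varepsilon^2)$ for $x\sim\mu$. In the latter upper bound, $\log\log N$ can be replaced by $\log(2+\mathrm{Ent}(\mu))$, where $\mathrm{Ent}$ is the Shannon entropy.*

### 1.2 Related work

The closest work is [AFL26], whose estimator is, to our knowledge, the best previous one. We take from it the comparison of an element with a random subset of the domain, and the binary search for the density of that subset. Related searches appear in the equivalence tester of [FJOPS15]. Restricted conditioning is more expensive: Adar [Ada26] proves a tight bound of $\Theta(\log^2N/\varepsilon^2)$ for prefix conditions.

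Several of our tools come from Monte Carlo estimation. Products of ratios along an adaptively chosen schedule are standard in approximate counting [SVV09]. The identity in Lemma 6.1 is a conditional-sampling form of bridge sampling [Ben76, MW96]. The random threshold of Section 7 follows the idea of nested sampling [Ski06]. We estimate coin probabilities by Huber's Gamma scheme [Hub17].

Tournaments whose accuracy increases with the round are used in noisy maximum selection [FRPU94, FOPS17]. The interleaving of copies in Section 4 is used for best-arm identification in [CL15]. Lower bounds over relabelings of a fixed instance, proved by swapping labels, also appear in that literature [SJR17].

## 2 Overview

### 2.1 Technical overview

**Ladders.** A *rung* is an explicit set $P$ together with a subsampling rate $\alpha$. Its *height* is $\mu(P)/\alpha$. For any two rungs we construct two coins, each costing at most two samples, whose success probabilities are exactly in the ratio of the heights. Hence any *ladder* of rungs from $\Omega$ to $\{x\}$ gives a correct estimate of $\mu(x)$. The choice of ladder affects only the cost.

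Let $F(t)=\sum_y\min\{\mu(y),t\}$. A binary search finds a rate for which the height of $P$ is about $F(\mu(P))$. For such rungs, both coins succeed with probability at least a constant times the ratio of the smaller height to the larger.

The ladder with just two rungs already gives the optimal worst-case bound. Its cost is about $1/(\varepsilon^2F(\mu(x)))$, but the average of this quantity can be as large as $\log N/\varepsilon^2$, for instance when $p_i\propto i^{-2}$. The other results therefore need intermediate rungs.

**Finding the next rung.** From the current rung we draw a threshold $t$ at which $F$ is smaller by a constant factor. There may be no single element of mass close to $t$. We therefore split the domain into random cells and merge $O(k)$ of them in a noisy tournament that discards heavy sets. With constant probability this gives a set of mass between $\Omega(t/G_k)$ and $O(t)$.

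**The lower bound.** We increase all masses below the widest gap by a factor $1+O(\varepsilon)$. A query detects this efficiently only if it contains light elements and few heavy ones. A swapping argument shows that an element lying below $i$ heavier ones cannot be isolated from them using $o(i)$ queries.

### 2.2 Organization of the paper

Section 3 sets the notation. Section 4 derives the main theorem and its corollaries from two lemmas, which are proved in Sections 5–8. Section 9 proves the lower bounds. We have not optimized the constants, which are very large.

## 3 Preliminaries

### 3.1 Oracles and tasks

A *conditional sample from $S\subseteq\Omega$* is an independent draw from $\mu$ conditioned on $S$. Our algorithms only query sets of positive mass. In the lower bounds, the answer to a set of mass zero may follow any rule that depends only on that set.

Throughout, $N\ge16$, $0<\varepsilon\le1/9$, $0<\delta\le1/3$, and

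$$m=\lceil\varepsilon^{-2}\ln(2/\delta)\rceil .$$

We write $\mathrm{CDF}_\mu(x)=\mu(\{y:\mu(y)\le\mu(x)\})$ and $\mathrm{Ent}(\mu)=\mathrm E_{x\sim\mu}\ln(1/\mu(x))$.

**Definition 3.1** (Correct estimation). An algorithm is *correct on $(\mu,x)$* if its output lies in $(1\pm\varepsilon)\mu(x)$ with probability at least $1-\delta$.

**Definition 3.2** (The $(\varepsilon,c)$-estimation task of [AFL26], where $\delta=1/3$). Let $0<c<1$. With probability at least $1-\delta$, the output must be:

- a value in $(1\pm\varepsilon)\mu(x)$, if $\mathrm{CDF}_\mu(x)\ge c$;
- the symbol LOW, if $\mu(x)=0$;
- either of these, otherwise.

We use the following result, and only for the $\log\log N$ terms of the lower bounds.

**Theorem 3.3** ([AFL26], Theorem 1.2 and Section 10.1). *Fix $p>1/2$. Suppose that for every $\mu$, an algorithm that is given $x\sim\mu$ outputs a value in $(1\pm\frac19)\mu(x)$ with probability at least $p$. Then it draws $\Omega(\log\log N)$ conditional samples in the worst case.*

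### 3.2 Paper-specific notations

Rank the elements by mass, breaking ties arbitrarily. Let $p_1\ge\dots\ge p_N$ be their masses, set $p_j=0$ for $j>N$, and let $W_i=\sum_{j\ge i}p_j$.

**Definition 3.4** (Truncated mass). Let $F(t)=\sum_y\min\{\mu(y),t\}$ and $F_x=F(\mu(x))$. For $t>0$, let $D(t)=F(t)/t$ and $n(t)=|\{y:\mu(y)>t\}|$.

The function $F$ is continuous, non-decreasing and concave, with $F(0)=0$ and $F(1)=1$. Hence $D$ is non-increasing, $F(at)\le aF(t)$ for $a\ge1$, and $F(at)\ge aF(t)$ for $a\le1$. For $0<t\le1$ we have $1\le D(t)\le\min\{N,1/t\}$. Also, $F_x\ge\mathrm{CDF}_\mu(x)$.

**Definition 3.5** (Instance parameters). Let $\mu(x)>0$. For an integer $k\ge1$, writing $b=\lceil i/k\rceil$, let

$$G_k=\max\Big\{1,\ \max_{1\le i\le N}\frac{p_i}{\mu(x)+W_{i+b}/b}\Big\}.$$

Let $G_\infty=G_N$, for which $b=1$ for all $i$. Further, let

$$Q=\min_{k\ge1}(k+mG_k),\qquad \ell_x=\ln\big(e+\ln\min\{N,1/\mu(x)\}\big),$$

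$$T=\ell_x+Q,\qquad L=\log_2\Big(2+\frac{m}{F_xT}\Big).$$

Since $T\ge m$, we have $L\le\log_2(2+1/\mathrm{CDF}_\mu(x))$.

**Definition 3.6** (Filters and rungs). An *$\alpha$-filter* is a random set containing each element independently with probability $\alpha$.

A *rung* is a pair $\rho=(P,\alpha)$ with $\mu(P)>0$ and $0<\alpha\le1$. Its *height* is $h_\rho=\mu(P)/\alpha$, and we write $F_\rho=F(\mu(P))$. With $c_0=2^{-31}$, the rung is

- *balanced* if $c_0\le\alpha D(\mu(P))\le1/2$;
- *well-balanced* if $16c_0\le\alpha D(\mu(P))\le1/16$.

A balanced rung satisfies $2F_\rho\le h_\rho\le F_\rho/c_0$.

**Definition 3.7** (Ladder). A *ladder for $x$* is a sequence of rungs $\rho_0,\dots,\rho_J$ with $J\ge1$, where $\rho_0=(\Omega,1/2)$ and $\rho_J=(\{x\},\alpha_x)$ for some $\alpha_x$.

The rung $\rho_0$ is balanced and has height $2$. We also fix the constants $c_1=c_0/72$, $\kappa=2^{-12}c_0^2$ and $\lambda_0=\kappa/4$.

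### 3.3 Technical lemmas

**Lemma 3.8.** *Let $\mu(x)>0$ and $w=\mathrm{CDF}_\mu(x)$. Then $Q\le3m/F_x$, $G_\infty\le1/w$, and $Q\le mG_\infty+4\sqrt{m/w}$.*

*Proof.* The $i$th ratio in the definition of $G_k$ equals $bp_i/(b\mu(x)+W_{i+b})$. Note that $ip_i\le1$.

For $k=1$ we have $b=i$ and $F_x\le2i\mu(x)+W_{2i}$. Hence $G_1\le2/F_x$, which gives the first claim.

For general $k$, only indices with $p_i>\mu(x)$ can give a ratio above $1$. For such an index, every element of mass at most $\mu(x)$ has rank greater than $i$. So $w\le(b-1)\mu(x)+W_{i+b}$, and the ratio is at most $bp_i/w$. Taking $b=1$ gives the second claim.

If $b\ge2$ then $b\le2i/k$, and the ratio is at most $2/(kw)$. Thus $G_k\le\max\{G_\infty,2/(kw)\}$. Taking $k=\lceil\sqrt{m/w}\rceil$ gives the third claim. ∎

In the example of Section 1.1 we have $G_\infty=1$ and $w=c$, and the index $i=n$ gives $G_k\ge1/(4ck)$. So $Q=\Theta(m+\sqrt{m/c})$ there.

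**Lemma 3.9.** *Let $x\sim\mu$ and $w=\mathrm{CDF}_\mu(x)$. Then $\mathrm E[w^{-a}]\le1/(1-a)$ for $0<a<1$, and $\mathrm E\sqrt{G_\infty/w}\le9$.*

*Proof.* The element of rank $j$ has $w\ge W_j$, and $p_j=W_j-W_{j+1}$. So for every $i\ge0$,

$$\mathrm E\big[w^{-a}\,\mathbf 1[\mathrm{rank}(x)>i]\big]\le\int_0^{W_{i+1}}z^{-a}\,dz=\frac{W_{i+1}^{1-a}}{1-a}.\tag{1}$$

The case $i=0$ is the first claim.

Let $I=\{i:p_i>W_{i+1}>0\}$. If $G_\infty>1$, then an index $i$ attaining it satisfies $p_i>\mu(x)+W_{i+1}$. Hence $\mathrm{rank}(x)>i$, $i\in I$, and $G_\infty\le p_i/W_{i+1}$. By (1) with $a=1/2$,

$$\mathrm E\sqrt{G_\infty/w}\le2+\sum_{i\in I}\sqrt{p_i/W_{i+1}}\cdot2\sqrt{W_{i+1}}=2+2\sum_{i\in I}\sqrt{p_i}.$$

Every $i\in I$ has $W_{i+1}<W_i/2$. So the $r$th smallest member $i$ of $I$ has $p_i\le W_i\le2^{1-r}$, and the last sum is below $3.5$. ∎

## 4 Our algorithm

**Theorem 4.1.** *For every $\mu$ and every $x$ with $\mu(x)>0$, Algorithm 1 is correct on $(\mu,x)$ and draws in expectation*

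$$O(TL^2)=O\Big((\ell_x+Q)\log^2\Big(2+\frac{m}{F_x\,(\ell_x+Q)}\Big)\Big)$$

*conditional samples.*

**Corollary 4.2** (Worst case). *The $(\varepsilon,c)$-estimation task can be solved with $O(\log\log N+m/(F_x+c))$ samples in expectation, for every $x\in\Omega$. In particular, $O(\log\log N+m/c)$ samples suffice.*

*Proof.* Since $\log^2(2+z)=O(1+z)$, Lemma 3.8 gives $TL^2=O(T+m/F_x)=O(\ell_x+m/F_x)$.

Consider the coin that draws $y\sim\mu$, then draws a sample from $\{x,y\}$, and succeeds if this sample is $x$. Its success probability lies in $[F_x/2,F_x]$. Let $r=\lceil4\ln(2/\delta)\rceil$. Toss the coin until it has succeeded $r$ times, but at most $\lceil4r/c\rceil$ times. If there were fewer than $r$ successes, output LOW. Otherwise run Algorithm 1 with failure probability $\delta/2$.

If $\mu(x)=0$, the output is always LOW. If $\mathrm{CDF}_\mu(x)\ge c$, then $\lceil4r/c\rceil$ tosses give at least $2r$ successes in expectation. By the Chernoff bound, LOW then has probability at most $e^{-r/4}\le\delta/2$. In all cases, a wrong number is output with probability at most $\delta/2$.

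The tosses cost $O(r/(F_x+c))$ samples in expectation. By Markov's inequality, Algorithm 1 is run with probability at most $\min\{1,5F_x/c\}$. The bound follows. ∎

This improves Theorem 4.1 of [AFL26] for every $x$. For constant $\delta$, the bound there is

$$O(\log\log N)+O\Big(\log\frac1{\varepsilon c}\Big(\frac1{\varepsilon^2(w_x+c)}+\frac{\log^5\varepsilon^{-1}}{\varepsilon^4(w_x+\varepsilon/\log\varepsilon^{-1})}\Big)\Big),$$

for a weight $w_x\le\mu(\{y:\mu(y)\le1.2\mu(x)\})\le1.2F_x$.

**Corollary 4.3** (Average case, with no excluded elements). *For $x\sim\mu$, Algorithm 1 draws $O(\ln(e+\mathrm{Ent}(\mu))+m)=O(\log\log N+m)$ samples in expectation.*

*Proof.* Let $w=\mathrm{CDF}_\mu(x)\le F_x$. Since $\log^2(2+z)=O(1+\sqrt z)$, we have $TL^2=O(T+\sqrt{Tm/w})$.

By Lemma 3.8, $T\le\ell_x+mG_\infty+4mw^{-1/2}$ and $G_\infty\le\sqrt{G_\infty/w}$. Also, $\sqrt{\ell_xm/w}\le\ell_xw^{-1/4}+mw^{-3/4}$. Therefore

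$$TL^2=O\big(\ell_xw^{-1/4}+mw^{-3/4}+m\sqrt{G_\infty/w}\big).$$

By Lemma 3.9, the last two terms have expectation $O(m)$. By Cauchy–Schwarz and the same lemma, the first has expectation at most $\sqrt{2\,\mathrm E[\ell_x^2]}$. The function $z\mapsto\ln^2(e+z)$ is concave for $z\ge0$, so $\mathrm E[\ell_x^2]\le\ln^2(e+\mathrm{Ent}(\mu))$. Finally, $\mathrm{Ent}(\mu)\le\ln N$. ∎

The algorithm uses two procedures, whose guarantees are proved in Sections 6 and 8.

**Lemma 4.4** (Evaluate-ladder). *For every ladder for $x$, the output of Algorithm 4 lies in $(1\pm\varepsilon)\mu(x)$ with probability at least $1-\delta$.*

**Lemma 4.5** (Build-ladder). *Let $\mu(x)>0$. Run Algorithm 7, and then run Algorithm 4 on the ladder that it returns. With probability at least $0.9$, both terminate after a total of $O(TL^2)$ samples.*

**Algorithm 1: Estimate-mass$(x,\varepsilon,\delta)$.**

1. For $r=1,2,\dots$, let *copy $r$* be an independent run of Build-ladder followed by Evaluate-ladder, with $\delta/2^r$ in place of $\delta$.
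2. Interleave the copies, so that the $u$th sample of copy $r$ is drawn at time $(2u-1)2^{r-1}$.
3. Return the output of the first copy that terminates.

*Proof of Theorem 4.1.* By Lemma 4.4, the probability that any copy ever produces a wrong output is at most $\sum_r\delta/2^r=\delta$.

In copy $r$, the parameter $m$ is replaced by a value in $[m,(r+1)m]$, and hence $T$ by a value in $[T,(r+1)T]$. By Lemma 4.5, with probability at least $0.9$ this copy terminates within $O(r^3TL^2)$ of its own samples, and so by time $O(2^rr^3TL^2)$. These events are independent. Considering the first copy for which the event occurs, the expected cost is at most

$$\sum_{r\ge1}0.1^{r-1}\cdot O(2^rr^3TL^2)=O(TL^2).\qquad∎$$

## 5 Finding the rate

To *probe* a rung $\rho=(P,\alpha)$, draw a fresh $\alpha$-filter $A$ and a sample $y$ from $P\cup A$. The probe *hits $y$* if $y\in A$, and *misses* otherwise. Define

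$$\psi_\rho(y)=\mathrm E_A\Big[\frac1{\mu(P\cup A\cup\{y\})}\Big].$$

Conditioned on containing $y$, a filter is distributed as $A\cup\{y\}$. Hence

$$\Pr[\text{the probe hits }y]=\alpha\,\mu(y)\,\psi_\rho(y).\tag{2}$$

**Lemma 5.1.** *Let $\tau=\mu(P)$ and $a=\alpha D(\tau)$, and let $u$ be the probability of a hit. Then:*

- *(a) $\frac12(1-e^{-a})\le u\le a$.*
- *(b) $1-u\le6/a$.*
- *(c) If $a\le1/2$, then $\psi_\rho(y)\ge1/(6\max\{\tau,\mu(y)\})$ for every $y$.*

*Proof.* Let $z_y=\min\{1,\mu(y)/\tau\}$ and $X=\sum_{y\in A}z_y$. Then $\mathrm E X=a$, $\mathrm{Var}\,X\le a$, and $\min\{1,X\}=\min\{1,\mu(A)/\tau\}$.

(a) Given $A$, the hit probability is $\mu(A)/\mu(P\cup A)$. It lies between $\frac12\min\{1,X\}$ and $\min\{1,X\}$. The upper bound follows. For the lower bound, $\min\{1,X\}\ge1-\prod_{y\in A}(1-z_y)$, and the right side has expectation $1-\prod_y(1-\alpha z_y)\ge1-e^{-a}$.

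(b) Given $A$, the miss probability is at most $\tau/\mu(A)\le1/X$. By Chebyshev's inequality, $\Pr[X\le a/2]\le4/a$. So $1-u\le4/a+2/a$.

(c) By Markov's inequality, $X<1$ with probability at least $1/2$. In that case $\mu(A)<\tau$, and so $\mu(P\cup A\cup\{y\})\le3\max\{\tau,\mu(y)\}$. ∎

The chance of a misleading probe decays geometrically with the distance from the correct exponent. An ordinary binary search with one probe per step is therefore enough.

**Algorithm 2: Find-rate$(P)$.**

1. Probe $(P,2^{-j})$ for $j=1,2,4,8,\dots$ until the first miss. Regard the exponent $0$ as a hit.
2. Bisect the integer interval between the last hit and this miss. Use one probe per step, keeping a hit at the lower end and a miss at the upper end.
3. When the ends are $j-1$ and $j$, return $(P,2^{-j-15})$.

**Lemma 5.2** (Find-rate). *Let $\mu(P)\ge\mu(x)>0$. With probability at least $0.99$, Algorithm 2 returns a well-balanced rung after $O(\ell_x)$ samples.*

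*Proof.* Let $a_j=2^{-j}D(\mu(P))$. No exponent is probed twice, so we may draw one outcome for each $j\ge1$ in advance. By Lemma 5.1 and two geometric sums, the following fails with probability at most $(2+12)2^{-11}<0.01$: all $j$ with $a_j\le2^{-11}$ miss, and all $j$ with $a_j\ge2^{11}$ hit.

Suppose that it holds. The final $j$ has $a_j<2^{11}$ and $a_{j-1}>2^{-11}$, where for $j=1$ we use $a_0\ge1$. Thus $2^{-27}<a_{j+15}<2^{-4}$, as required.

All probed exponents are at most $2(\log_2D(\mu(P))+12)$, and the number of probes is logarithmic in this bound. Finally, $D(\mu(P))\le D(\mu(x))\le\min\{N,1/\mu(x)\}$. ∎

## 6 Estimating $\mu(x)$ using a ladder

### 6.1 Comparing two rungs

**Algorithm 3: Coin$(\rho,\rho')$,** for $\rho=(P,\alpha)$ and $\rho'=(P',\alpha')$. Perform one of the following, each with probability $1/2$. The coin fails unless stated otherwise.

1. Probe $\rho$. If the probe hits $y$, draw a fresh $\alpha'$-filter $A'$ and a sample from $P'\cup A'\cup\{y\}$. Succeed if this sample is in $P'$.
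2. Draw a sample from $P\cup P'$. If it is in $P'$, succeed with probability $\alpha/\max\{\alpha,\alpha'\}$.

Let $\theta(\rho,\rho')$ be the success probability, and let $\omega(\rho,\rho')=1/\theta(\rho,\rho')+1/\theta(\rho',\rho)$.

**Lemma 6.1** (Coin). *For all rungs, $\theta(\rho,\rho')>0$ and $\theta(\rho,\rho')/\theta(\rho',\rho)=h_{\rho'}/h_\rho$. If both rungs are balanced, then*

$$c_1\min\Big\{1,\frac{F_{\rho'}}{F_\rho}\Big\}\le\theta(\rho,\rho')\le\frac{F_{\rho'}}{c_0F_\rho}.$$

*Proof.* Let $\tau=\mu(P)$ and $\tau'=\mu(P')$. After a hit on $y$, the first option succeeds with probability $\tau'\psi_{\rho'}(y)$. By (2), $\theta(\rho,\rho')=\frac12\alpha\tau'Z$, where

$$Z=\sum_y\mu(y)\psi_\rho(y)\psi_{\rho'}(y)+\frac1{\max\{\alpha,\alpha'\}\,\mu(P\cup P')}.$$

The quantity $Z$ is positive and symmetric in the two rungs, which proves the identity. For balanced rungs, the upper bound follows from $\theta(\rho,\rho')\le h_{\rho'}/h_\rho$.

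For the lower bound, let $\tau_1\ge\tau_2$ be $\tau,\tau'$ in sorted order. By Lemma 5.1(c), each $y$ with $\mu(y)\le\tau_1$ contributes to $Z$ at least

$$\frac{\mu(y)}{36\,\tau_1\max\{\tau_2,\mu(y)\}}=\frac{\min\{\mu(y),\tau_2\}}{36\,\tau\tau'}.$$

Since $D$ is non-increasing, $\max\{\alpha,\alpha'\}\le1/(2D(\tau_1))$. So the last term of $Z$ is at least $D(\tau_1)/\tau_1\ge n(\tau_1)\tau_2/(\tau\tau')$, which accounts for the elements with $\mu(y)>\tau_1$. Altogether, $Z\ge F(\tau_2)/(36\tau\tau')$. As $\alpha/\tau\ge c_0/F_\rho$, we get $\theta(\rho,\rho')\ge c_1F(\tau_2)/F_\rho$. ∎

### 6.2 Proof of Lemma 4.4

**Algorithm 4: Evaluate-ladder$(\rho_0,\dots,\rho_J)$.**

1. Let $r=50Jm$.
2. For each $1\le j\le J$, toss Coin$(\rho_{j-1},\rho_j)$ until it has succeeded $r$ times. Let $X_j$ be a sum of independent standard exponential variables, one for each toss. Obtain $Y_j$ in the same way from Coin$(\rho_j,\rho_{j-1})$.
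3. Return $2\alpha_x\prod_jY_j/X_j$.

For a given ladder, the expected number of samples is at most

$$100\,Jm\sum_{j=1}^J\omega(\rho_{j-1},\rho_j).\tag{3}$$

*Proof of Lemma 4.4.* A sum of $\mathrm{Geo}(\theta)$ many standard exponentials is exponential with rate $\theta$. So, as in [Hub17], the variables $\Gamma_j=\theta(\rho_{j-1},\rho_j)X_j$ and $\Gamma'_j=\theta(\rho_j,\rho_{j-1})Y_j$ are independent with distribution $\mathrm{Gamma}(r,1)$. By Lemma 6.1 the ratios of heights telescope, and the output equals $\mu(x)\Pi$ for $\Pi=\prod_j\Gamma'_j/\Gamma_j$.

Let $\Lambda=\ln(2/\delta)$ and $s=\lceil4\Lambda/\varepsilon\rceil$, so that $s\le5\Lambda/\varepsilon\le r/2$. The moments of the Gamma distribution give

$$\mathrm E[\Pi^s]=\Big(\prod_{i=0}^{s-1}\frac{r+i}{r-s+i}\Big)^J\le e^{2Js^2/r}=e^{s^2/(25m)}\le e^\Lambda.$$

Hence $\Pr[\Pi\ge e^{\varepsilon/2}]\le e^{\Lambda-s\varepsilon/2}\le\delta/2$. The variable $1/\Pi$ has the same distribution as $\Pi$, and $[e^{-\varepsilon/2},e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$. ∎

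## 7 Proposing the next rung

### 7.1 Merging light sets

Suppose that we hold a set $P^*$ of positive mass and a number $\lambda\in[\lambda_0,1]$. They define a threshold $t=\lambda\mu(P^*)$, whose value is unknown to the algorithm.

**Observation 7.1** (Weighing). *For any set $S$ and $0<\eta<1$, we can estimate $\min\{\mu(S)/t,4\}$ within $\pm\eta$, with probability at least $1-\eta$, using $O(\eta^{-3})$ samples.*

*Proof.* Let $u$ and $v$ be the probabilities that a sample from $S\cup P^*$ lies in $S$ and in $P^*$, respectively. The desired value is $u/\max\{\lambda v,u/4\}$.

The pair $(u,v)$ and its empirical version both lie in $\{(u,v)\in[0,1]^2:u+v\ge1\}$. On this set the denominator is at least $\lambda_0/8$, so the function is Lipschitz with an absolute constant. Apply Chebyshev's inequality to the two empirical frequencies. ∎

**Algorithm 5: Merge$(S_1,\dots,S_K;P^*,\lambda)$,** for disjoint sets and a power of two $K\ge2$. Play a knockout tournament and return the set promoted by the final match. A match of round $r\ge1$ proceeds as follows.

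1. Weigh both sets with $\eta_r=1/(100r^2)$.
2. Replace any set whose estimate exceeds $4-1/r$ by the empty set, with estimate $0$.
3. If the two estimates sum to at most $2$, promote the union. Otherwise promote a set with the larger estimate.

**Lemma 7.2** (Merge). *Let $Y$ be the total mass of the sets $S_i$ with $\mu(S_i)\le2t$. Algorithm 5 draws $O(K)$ samples. With probability at least $0.9$, its output $R$ satisfies $\frac12\min\{t,Y\}\le\mu(R)\le4t$.*

*Proof.* The cost is $\sum_rK2^{1-r}\cdot O(r^6)=O(K)$.

Call a match *accurate* if both of its weighings are. An accurate match of round $r$ promotes a set of mass at most $(4-1/r+\eta_r)t<4t$. In particular, $\mu(R)\le4t$ with probability at least $0.98$. Since $2\eta_r\le\frac1r-\frac1{r+1}$, such a set also survives Step 2 of an accurate match of round $r+1$.

Fix $S_i$ with $\mu(S_i)\le2t$, and suppose that all matches on its path to the final are accurate. Then $S_i$ survives Step 2 of the first round, and by the above no set on this path is ever emptied.

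We claim that every set on the path contains $S_i$ or has mass at least $t/2$. Promoting a union preserves this property. If a union is not promoted, then the promoted set has estimate above $1$, and so mass at least $t/2$. This proves the claim.

A fixed path contains an inaccurate match with probability at most $2\sum_r\eta_r<0.04$. By Markov's inequality, with probability at least $0.92$, the sets with accurate paths carry at least half of the mass $Y$. Then $R$ either contains all these sets or has mass at least $t/2$. ∎

### 7.2 The proposal procedure

**Algorithm 6: Propose$(\rho,x,B)$,** for $\rho=(P,\alpha)$ and a budget $B\ge2$. The procedure aborts if a call to Find-rate needs more than $B$ samples.

1. Probe $\rho$. Abort on a miss, and otherwise let $y$ be the element hit. Let $P^*$ be $P$ or $\{y\}$, each with probability $1/2$. Draw $\lambda$ uniformly from $[0,1]$, and abort if $\lambda<\lambda_0$.
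2. Let $(P^*,\alpha^*)=$ Find-rate$(P^*)$. Set $M=1/(\alpha^*\lambda_0)$ and $K=\min\{M,2^{\lceil\log_2B\rceil}\}$. Both are powers of two.
3. Place every element of $\Omega$, independently and uniformly, in one of $M$ cells $S_1,\dots,S_M$. Let $R=$ Merge$(S_1,\dots,S_K;P^*,\lambda)$.
4. Return Find-rate$(R\cup\{x\})$.

The procedure always draws $O(B)$ samples.

**Lemma 7.3** (Propose). *There are absolute constants $C_1,c_2>0$ for which the following holds. Let $\rho$ be balanced with $F_x\le\kappa F_\rho/2$, let $k\ge1$, and let $B\ge C_1(\ell_x+k)$. With probability at least $c_2$, Algorithm 6 returns a well-balanced rung $\rho'$ with*

$$c_2F_\rho/G_k\le F_{\rho'}\le5\kappa F_\rho.$$

*Proof.* We show that each step has a good outcome with probability $\Omega(1)$, given good outcomes of the earlier steps. Let $\tau=\mu(P)$ and $t=\lambda\mu(P^*)$.

*Step 1.* First consider an ideal experiment. In it, $y$ is drawn with probability $\nu(y)=\min\{\mu(y),\tau\}/F_\rho$, and $P^*$ is the lighter of $P$ and $\{y\}$. For $0\le v\le\tau$,

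$$\Pr[t\le v]=\sum_y\frac{\min\{\mu(y),v\}}{F_\rho}=\frac{F(v)}{F_\rho}.$$

So $F(t)/F_\rho$ is uniform on $[0,1]$. With probability at least $\kappa/2-\lambda_0=\kappa/4$, we have both $\lambda\ge\lambda_0$ and

$$\kappa F_\rho/2\le F(t)\le\kappa F_\rho.\tag{4}$$

By (2) and Lemma 5.1(c), the actual probe hits $y$ with probability at least $\alpha\min\{\mu(y),\tau\}/(6\tau)\ge c_0\nu(y)/6$. Hence, with probability at least $c_0\kappa/48$, the actual step does not abort and (4) holds.

In this case $F(t)\ge F_x$. Since $F$ is strictly increasing on $[0,\mu(x)]$, it follows that $\mu(P^*)\ge t\ge\mu(x)$.

*Step 2.* Let $C_1$ be large enough. By Lemma 5.2, with probability at least $0.99$, Find-rate returns a balanced rung within the budget. Since $D(\mu(P^*))\le D(t)\le D(\mu(P^*))/\lambda_0$, we then have

$$2D(t)\le M\le D(t)/(c_0\lambda_0).$$

Taking $C_1\ge2/(c_0\lambda_0)$, the ratio $\beta=K/M$ satisfies $\beta\ge\min\{1,2k/D(t)\}$.

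*Step 3.* Let $n=n(t)$. We first find $s\in[0,t]$ such that

$$\mu(x)+s\ge t/G_k\qquad\text{and}\qquad\beta\sum_{j>n}\min\{p_j,s\}\ge s/2.\tag{5}$$

- If $n<D(t)/2$, take $s=t$. The sum in (5) equals $t(D(t)-n)\ge tD(t)/2$, and $\beta D(t)\ge1$.
- If $n\ge D(t)/2$, then $n\ge1$. Let $b=\lceil n/k\rceil$ and $s=\min\{t,W_{n+b}/b\}$. The first inequality follows from $p_n>t$ and the definition of $G_k$. For the second, note that $\beta\ge\min\{1,k/n\}\ge1/b$, so it suffices to show that the sum is at least $bs$. If $p_{n+b}\ge s$, its first $b$ terms give $bs$. Otherwise its terms with $j\ge n+b$ give $W_{n+b}\ge bs$.

Suppose that $s>0$. Let $Z$ be the sum of $\min\{p_j,s\}$ over the ranks $j>n$ whose element falls in one of the first $K$ cells. Let $Z'\le Z$ be the part of this sum that comes from cells of mass at most $2t$. By (5), $\mathrm EZ\ge s/2$. Hence

$$\mathrm E[Z^2]\le(\mathrm EZ)^2+s\,\mathrm EZ\le3(\mathrm EZ)^2.$$

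Fix an element of rank $j>n$ and its cell. The sum of $\min\{1,\mu(z)/t\}$ over the other elements $z$ of that cell has expectation at most $D(t)/M\le1/2$. So with probability at least $1/2$ their total mass is below $t$, and the cell has mass at most $2t$. Thus $\mathrm EZ'\ge\mathrm EZ/2\ge s/4$ and $\mathrm E[Z'^2]\le12(\mathrm EZ')^2$.

By the Paley–Zygmund inequality, $Z'\ge s/8$ with probability at least $1/48$. The quantity $Y$ of Lemma 7.2 is at least $Z'$. So with probability at least $0.9/48$,

$$s/16\le\mu(R)\le4t.$$

If $s=0$, the same conclusion follows directly from Lemma 7.2.

*Step 4.* Let $\tau'=\mu(R\cup\{x\})$. Then $\tau'\le5t$, and by (5),

$$\tau'\ge\max\{\mu(x),s/16\}\ge\frac{\mu(x)+s}{17}\ge\frac t{17G_k}.$$

By concavity and (4), $\kappa F_\rho/(34G_k)\le F(\tau')\le5\kappa F_\rho$. Since $\tau'\ge\mu(x)$, the last call to Find-rate returns a well-balanced rung within the budget with probability at least $0.99$. ∎

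## 8 Building the ladder

### 8.1 Testing a proposal

We use two tests, with positive integer parameters $g$ and $v$. Here $C_2$ is a large integer constant.

- **Link-test$(\rho,\rho',g)$** tosses each of Coin$(\rho,\rho')$ and Coin$(\rho',\rho)$ exactly $g$ times. It passes if each coin succeeds at least once.
- **Rung-test$(\rho,\rho',v)$** makes $C_2v$ probes of $\rho'$ and $C_2v$ tosses of Coin$(\rho,\rho')$. It passes if the frequency of hits is in $[2c_0,1/8]$ and the frequency of successes is at most $c_1/4$.

**Lemma 8.1.** *Let $\rho$ be balanced, and let $c_3=(1-e^{-c_1})^2$.*

- *(a) Link-test passes with probability at most $2g/\omega(\rho,\rho')$.*
- *(b) If $\rho'$ is balanced and $F_\rho/g\le F_{\rho'}\le F_\rho$, then Link-test passes with probability at least $c_3$.*
- *(c) If $\rho'$ is not balanced, or if $F_{\rho'}>F_\rho/2$, then Rung-test passes with probability at most $16^{-v}$.*
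- *(d) If $\rho'$ is well-balanced and $F_{\rho'}\le5\kappa F_\rho$, then Rung-test passes with probability at least $1/2$.*

*Proof.* Let $\theta$ be the smaller of the two coin probabilities. Link-test passes with probability at most $g\theta$, and $\omega\le2/\theta$. This gives (a). In case (b), Lemma 6.1 gives $\theta\ge c_1/g$, which implies the claim.

By Hoeffding's inequality, for large $C_2$, both frequencies in Rung-test are within $c_1/8$ of their means except with probability $16^{-v}$. Lemmas 5.1(a) and 6.1 give the following bounds on these means, which imply (c) and (d).

- If $\rho'$ is not balanced, the hit probability is below $c_0$ or above $0.19$.
- If $\rho'$ is balanced and $F_{\rho'}>F_\rho/2$, then $\theta(\rho,\rho')\ge c_1/2$.
- In case (d), the hit probability is in $[4c_0,1/16]$ and $\theta(\rho,\rho')\le5\kappa/c_0\le c_1/8$. ∎

### 8.2 Proof of Lemma 4.5

Let $c_4=c_2c_3/2$ and $C_3=\lceil12/c_4\rceil$.

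**Algorithm 7: Build-ladder$(x,m)$.**

1. Let $\rho_x=$ Find-rate$(\{x\})$.
2. For $g=1,2,4,\dots$, run *stage $g$*. The stage starts afresh with $j=0$ and $\rho_0=(\Omega,1/2)$. For $a=1,2,\dots$, as long as $a\le C_3(j+1)$, it makes *attempt $a$*:
   - (i) If Link-test$(\rho_j,\rho_x,g)$ passes, return $(\rho_0,\dots,\rho_j,\rho_x)$.
   - (ii) Run Propose$(\rho_j,x,gm)$. If it returns a rung $\rho'$, run Link-test$(\rho_j,\rho',g)$ and Rung-test$(\rho_j,\rho',g+a)$. If both pass, *accept* $\rho'$: set $\rho_{j+1}=\rho'$ and increase $j$ by $1$.

*Proof of Lemma 4.5.* With probability at least $0.99$, Step 1 costs $O(\ell_x)$ samples and $\rho_x$ is balanced. Condition on this event.

Let $k$ attain the minimum that defines $Q$, and let $C_4=\max\{C_1,1/c_2,2/\kappa\}$. Let $g^*$ be the least power of two with $g^*m\ge C_4T$. Then

$$g^*m=\Theta(T),\qquad g^*\ge C_4G_k,\qquad g^*m\ge C_1(\ell_x+k).$$

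A *mistake* is the acceptance of a rung $\rho'$ that is not balanced or has $F_{\rho'}>F_{\rho_j}/2$. We analyze the *stopped process*, which is cut off at the first mistake or at the end of stage $g^*$. At the start of each of its attempts, $\rho_j$ is balanced and

$$F_x\le F_{\rho_j}\le2^{-j}.\tag{6}$$

The left inequality holds because the set of $\rho_j$ contains $x$. In particular, every stage of the stopped process is finite. By Lemma 8.1(c), a mistake occurs with probability at most $\sum_{g,a\ge1}16^{-g-a}<0.01$.

*Termination.* Call an attempt *productive* if it returns a ladder or accepts a rung. In stage $g^*$, every attempt is productive with probability at least $c_4$, given the past. There are two cases.

- If $F_x>\kappa F_{\rho_j}/2$, then Lemma 8.1(b) applies to (i).
- Otherwise, Lemma 7.3 and Lemma 8.1(b),(d) apply to (ii).

The stage runs out of attempts only if, for some $j\ge0$, exactly $j$ of its first $C_3(j+1)$ attempts are productive. The probability of this is at most

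$$\sum_{j\ge0}\Pr[\mathrm{Bin}(C_3(j+1),c_4)\le j]\le\sum_{j\ge0}2^j(1-c_4/2)^{C_3(j+1)}\le\sum_{j\ge0}2^je^{-6(j+1)}<0.01.$$

So the stopped process returns a ladder with probability at least $0.98$.

*The cost of building.* Let $a_g$ be the number of attempts in stage $g$ of the stopped process. Let $j_g=\max\{0,\lceil\log_2(1/(gF_x))\rceil\}$.

An attempt with $a>C_3j_g$ has $j\ge j_g$, and so $F_{\rho_j}\le gF_x$ by (6). By Lemma 8.1(b), it returns with probability at least $c_3$. Hence $a_g$ is stochastically dominated by $C_3j_g+\mathrm{Geo}(c_3)$.

For $g=2^{-i}g^*$ we have $1/(gF_x)\le2^im/(F_xT)$. Therefore

$$\mathrm E[a_g^2]=O((L+i)^2).\tag{7}$$

Attempt $a$ costs $O(gm+a)$ samples, so stage $g$ costs $O(gm\,a_g^2)$. The expected cost of the stopped process is thus $\sum_{i\ge0}O(2^{-i}T(L+i)^2)=O(TL^2)$.

*The cost of evaluating.* Let $V_g$ be the sum of $\omega$ over all Link-tests that pass in stage $g$ of the stopped process. By Lemma 8.1(a), each attempt adds at most $4g$ to this sum in expectation, given the past. So $\mathrm EV_g\le4g\,\mathrm Ea_g$. By Cauchy–Schwarz and (7),

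$$\mathrm E\sum_{g\le g^*}\sqrt{a_gV_g}\le\sum_{g\le g^*}2\sqrt g\;\mathrm Ea_g=O(\sqrt{g^*}\,L),$$

where $g$ ranges over powers of two. So with probability at least $0.99$, every stage has $a_gV_g=O(g^*L^2)$.

A ladder returned in stage $g$ has $J\le a_g$, and each of its consecutive pairs passed a Link-test in that stage. By (3), its expected evaluation cost is at most $100\,m\,a_gV_g$, which is $O(TL^2)$ on the above event.

Finally, apply Markov's inequality to the building cost and to the evaluation cost, with failure probability $0.01$ each. All the failure probabilities sum to at most $0.06$. ∎

## 9 Lower bounds

### 9.1 Hiding a light element

Fix $\mu$ and $x$. Let $\pi$ be a uniformly random permutation of $\Omega$ that fixes $x$, and define $\mu_\pi(\pi(y))=\mu(y)$. Run an algorithm on $(\mu_\pi,x)$. Let $S_1,\dots,S_q$ be its first $q$ queries, padded with empty sets if it stops earlier.

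**Lemma 9.1.** *Let $H\subseteq\Omega\setminus\{x\}$ have $i$ elements. Let $y\notin H\cup\{x\}$ satisfy $0<\mu(y)\le\mu(h)$ for all $h\in H$. Define*

$$\Phi_y=\max_{r\le q}\frac{\mathbf 1[\pi(y)\in S_r]}{1+|S_r\cap\pi(H)|}.$$

*Then $\mathrm E\,\Phi_y\le3q/(i+1)$.*

*Proof.* Let $Z=H\cup\{y\}$, and draw $h$ uniformly from $Z$, independently of $\pi$. Obtain $\pi'$ from $\pi$ by exchanging the images of $y$ and $h$. Then $(\pi',h)$ has the same distribution as $(\pi,h)$, and $\pi'(Z)=\pi(Z)$.

Run the algorithm on $\mu_\pi$ and on $\mu_{\pi'}$ with the same internal randomness, and couple the answers as follows. For each query number, draw independent standard exponentials $(E_v)_{v\in\Omega}$, shared by the two runs. Each run receives the element $v$ of its query set that minimizes $E_v$ divided by the mass of $v$ in that run. This is a correct conditional sample. The two distributions have the same support, so queries of mass zero can be answered identically.

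Suppose that both runs make the same query of positive mass, the first receives $v\ne\pi(h)$, and the second receives $v'\ne\pi'(h)$. Only $\pi(h)$ can be heavier under $\mu_\pi$ than under $\mu_{\pi'}$, and only $\pi'(h)$ can be lighter. Hence

$$\frac{E_v}{\mu_\pi(v)}\le\frac{E_{v'}}{\mu_\pi(v')}\le\frac{E_{v'}}{\mu_{\pi'}(v')}\le\frac{E_v}{\mu_{\pi'}(v)}\le\frac{E_v}{\mu_\pi(v)}.$$

So $v=v'$ almost surely.

The runs therefore agree for $q$ queries unless the first receives $\pi(h)$ or the second receives $\pi'(h)$. Each run on its own is independent of $h$, so this happens with probability at most $2q/(i+1)$.

When the runs agree, the value of $\Phi_y$ in the second run is at most

$$\sum_{r\le q}\frac{\mathbf 1[\pi(h)\in S_r]}{|S_r\cap\pi(Z)|},$$

where the $S_r$ are the queries of the first run and $0/0=0$. Averaging over $h$, this sum has expectation at most $q/(i+1)$. Since always $\Phi_y\le1$, the lemma follows. ∎

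### 9.2 A lower bound for every instance

**Theorem 9.2.** *Let $0<\mu(x)\le1/2$. Suppose that an algorithm is correct on $(\mu',x)$ for every distribution $\mu'$ over $\Omega$ with $\mu'(x)\ge\mu(x)$. Then its expected number of samples on $(\mu_\pi,x)$, averaged over $\pi$, is $\Omega(Q)$.*

*Proof.* Let $\bar q$ be this expectation, which we may assume finite, and let $q=\lfloor10\bar q\rfloor$. The algorithm stops within $q$ queries with probability at least $0.9$.

Let $k$ be the largest integer with $k\le mG_k$. It exists because $1\le G_k\le1/\mu(x)$. By maximality, $Q\le k+1+mG_{k+1}\le4k$. We are done if $q>k/60$. So assume that $q\le k/60$. We show that $q=\Omega(mG_k)$, which is $\Omega(k)$.

*Choosing a cut.* We will choose a set $U\ni x$ and declare some queries *forbidden*, depending on $\pi$. Let

$$\zeta_r=\frac{\mu_\pi(S_r\cap\pi(U))}{\mu_\pi(S_r)}$$

if $S_r$ is not forbidden and this ratio is defined and below $1$. Otherwise let $\zeta_r=0$. Our choice will satisfy

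$$\mu(U)\le\frac12,\qquad\Pr[\text{some }S_r\text{ is forbidden}]\le\frac1{20},\qquad\mathrm E\,\zeta_r\le\frac2{G_k}\ \text{ for all }r\le q.\tag{8}$$

If $G_k\le2$, take $U=\{x\}$ and forbid nothing.

Otherwise let $i$ attain $G_k$, and let $b=\lceil i/k\rceil$. Let $H$ consist of the elements of rank at most $i$. Since $p_i>\mu(x)$, we have $x\notin H$. Let $U$ consist of $x$ and the elements of rank at least $i+b$. Let $V$ consist of the remaining elements of positive mass. Forbid the queries that meet $\pi(V)$ but not $\pi(H)$.

We check the three parts of (8). First, $\mu(U)\le\mu(x)+W_{i+b}\le bp_i/G_k\le1/2$, because $bp_i\le ip_i\le1$.

Second, a forbidden query forces $\Phi_y=1$ for some $y\in V$. As $|V|\le b-1<i/k$, Lemma 9.1 bounds the probability of this by $3q/k\le1/20$.

Third, if $\zeta_r>0$ then $S_r$ meets $\pi(H)$, and $\mu_\pi(S_r)\ge p_i\,|S_r\cap\pi(H)|$. Hence

$$\zeta_r\le\frac{\mu(x)}{p_i}+\sum_{y\in U\setminus\{x\},\ \mu(y)>0}\frac{\mu(y)}{p_i}\min\{1,2\Phi_y\}.$$

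By Lemma 9.1, $\mathrm E\min\{1,2\Phi_y\}\le\min\{1,k/(10i)\}$. This is at most $1/b$, since either $b=1$ or $b\le2i/k$. So $\mathrm E\,\zeta_r\le(\mu(x)+W_{i+b}/b)/p_i=1/G_k$, which completes (8).

*Changing the distribution.* Let $\gamma=8\varepsilon$. Obtain $\mu'$ by multiplying the masses in $U$ by $1+\gamma$ and normalizing. Then

$$\frac{\mu'(x)}{\mu(x)}\ge\frac{1+8\varepsilon}{1+4\varepsilon}>\frac{1+\varepsilon}{1-\varepsilon},$$

so no output is valid for both distributions.

Consider a query in which $\pi(U)$ has conditional mass $z$ under $\mu_\pi$. The KL divergence of its answer under $\mu_\pi$ from its answer under $\mu'_\pi$ is $\ln(1+\gamma z)-z\ln(1+\gamma)$. This is at most $\gamma^2z/2$, and it vanishes for $z=1$. Queries of mass zero contribute no divergence.

Let the *record* consist of $\pi$, the internal randomness and the answers. We cut it after $q$ queries, or just before the first forbidden query if that comes earlier. By the chain rule and (8), the divergence between the two distributions of the record is at most $q\gamma^2/G_k$.

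Consider the event that the algorithm stops within the record and outputs a value in $(1\pm\varepsilon)\mu(x)$. Its probability is at least $\frac23-\frac1{10}-\frac1{20}>\frac12$ under $\mu_\pi$, and at most $\delta$ under $\mu'_\pi$. By the data processing inequality,

$$\frac{64q\varepsilon^2}{G_k}\ge\frac12\ln\frac1{4\delta(1-\delta)}=\Omega(\ln(2/\delta)).$$

Thus $q=\Omega(mG_k)$. ∎

### 9.3 Tightness of the upper bounds

**Corollary 9.3.**

- *(a) For $c\le1/9$, every algorithm for the $(\varepsilon,c)$-estimation task has expected cost $\Omega(\log\log N+m/c)$ on some input.*
- *(b) Every algorithm that is correct whenever $\mu(x)>0$ has, for some $\mu$, expected cost $\Omega(\log\log N+m)$ on $x\sim\mu$.*

*Proof.* In both cases, the algorithm estimates $x\sim\mu$ with probability at least $\frac23\cdot\frac89$. Cutting it off at $20$ times its largest expected cost leaves a success probability above $0.54$. Theorem 3.3 then gives the term $\log\log N$.

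For (a), let $\mu$ have the two masses $1-c$ and $c$, with $\mu(x)=c$. The index $i=1$ gives $G_k\ge(1-c)/(2c)$ for all $k$. Every $\mu'$ with $\mu'(x)\ge c$ has $\mathrm{CDF}_{\mu'}(x)\ge c$. So Theorem 9.2 applies and gives $\Omega(m/c)$.

For (b), apply Theorem 9.2 to each element of the uniform distribution, and use $Q\ge m$. ∎

Theorems 4.1 and 9.2 match up to a constant when $\ell_x=O(Q)$ and $L=O(1)$. The next example shows that the factor $L^2$ is sometimes needed.

**Proposition 9.4.** *Let $N$ be large, $m\ge N$, $\mu(j)\propto2^{-j}$ and $x=N$. Then $T=\Theta(m)$ and $L=\Theta(N)$. Every algorithm as in Theorem 9.2 draws $\Omega(TL^2)$ samples on $(\mu,x)$ in expectation.*

*Proof.* Here $p_i=\mu(x)+W_{i+1}$ for all $i\le N$. So $G_N=1$ and $m\le Q\le N+m$. Also, $F_x=N/(2^N-1)$. This gives the values of $T$ and $L$.

Let $\gamma=8\varepsilon/N$ and $\mu'(j)\propto\mu(j)e^{\gamma j}$. For a query $S$, let $X=j-\min S$, where $j$ is the answer under $\mu$. Then $\Pr[X=d]\le2^{-d}$ for every $d\ge0$. So the divergence of the answer is

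$$\ln\mathrm Ee^{\gamma X}-\gamma\,\mathrm EX\le\mathrm E[e^{\gamma X}-1-\gamma X]=O(\gamma^2).$$

Taking $S=\Omega$ also gives

$$\ln\frac{\mu'(x)}{\mu(x)}=\gamma(N-1)-\ln\mathrm Ee^{\gamma X}=\gamma(N-O(1))\ge4\varepsilon>\ln\frac{1+\varepsilon}{1-\varepsilon}.$$

So no output is valid for both distributions. Let $q$ be ten times the expected cost, rounded down. The last step of the proof of Theorem 9.2 gives $q\gamma^2=\Omega(\ln(2/\delta))$, and hence $q=\Omega(mN^2)$. ∎
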